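# Short proofs of the comparison theorems for tensor relaxations of polynomial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial optimization problem (POP) can be relaxed to a linear program over the cone of completely positive (CP) or completely positive semidefinite (CPSD) tensors. Kuang and Zuluaga gave two main comparisons for these relaxations. The tensor bounds are at least as tight as the Lagrangian bounds. For a class of quartic problems, the CP tensor bound is also at least as tight as the CP matrix bound of a quadratic reformulation. We prove both results directly from the definitions. The first takes one continuity argument and weak duality. The second takes one linear identity, with no tensor decomposition or auxiliary program. Its proof removes the original sign and homogeneity hypotheses, covers the CPSD cone, and avoids an intermediate proposition that we show to be false.

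## 1 Introduction

Lifting is a standard way to bound the optimal value of a non-convex POP: products of variables become entries of a matrix or tensor, which is required to lie in a convex cone. The semidefinite relaxations of Lasserre [7] are of this kind, as are Burer's CP matrix reformulations of quadratic programs [3]. For quadratic problems, Bomze [2] identified the Lagrangian and semi-Lagrangian bounds with the values of conic dual programs. For higher degrees, Peña, Vera and Zuluaga [9] obtained reformulations over CP tensors, and Arima, Kim and Kojima [1] studied the related moment cone relaxation.

One may then ask how a tensor relaxation compares with the other available bounds. Kuang and Zuluaga [5] give two answers. Their Theorem 3, with its free-variable companion Theorem 2, extends Bomze's comparison to every degree. Their Theorem 4 compares the CP tensor and CP matrix relaxations of certain quartic problems whose objective has nonnegative coefficients. Both arguments treat points at infinity separately, through leading forms and lemmas from [9].

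In this paper we show that this separate treatment is unnecessary. The contributions are: 1. A single short argument for all parts of [5, Theorems 2 and 3]. 2. A proof of [5, Theorem 4] by a different construction, which uses no lemma and applies to every quartic POP and to both cones. 3. A counterexample to [5, Proposition 7], on which the original proof of Theorem 4 depends.

The ingredients are known. Homogenization followed by a limit is classical, and the first proof keeps the duality scheme of [2, 5], so its gain is one of economy. The matrix in the second proof is the usual moment matrix [7]. Dickinson and Povh [4] use complete positivity of moment matrices, matrix relaxations are derived from the moment cone in [1], and Nie et al. [8] transport CP cones by the adjoint of a substitution. What we add is the observation that the moment matrix alone proves the comparison with the quadratic reformulation. Our numbering and comments refer to the arXiv text [5]. We could not consult the journal version [6], which, as we recall, already uses a limit in the homogenization step.

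Section 2 fixes notation. Sections 3 and 4 prove the Lagrangian comparison and the matrix comparison. Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Cones and Notation

Throughout, $K$ is either $\mathbb R_+$ or $\mathbb R$. The order $d$ is a positive integer, taken even when $K=\mathbb R$, as in [5]. We use the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$, and never assume feasibility or attainment.

Let $\mathcal S_{n+1,d}$ be the space of real symmetric tensors of order $d$ with indices in $\{0,\dots,n\}$, equipped with the entrywise inner product. For $\xi\in\mathbb R^{n+1}$, write $M_d(\xi)=\xi^{\otimes d}$.

**Definition 1.** Set

$$
\begin{aligned}
\mathcal C_d(K^{n+1})&=\{T\in\mathcal S_{n+1,d}:\langle T,M_d(\xi)\rangle\ge0\ \text{ for all }\xi\in K^{n+1}\},\\
\mathcal C_d^*(K^{n+1})&=\{X\in\mathcal S_{n+1,d}:\langle T,X\rangle\ge0\ \text{ for all }T\in\mathcal C_d(K^{n+1})\}.
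\end{aligned}
$$

The second cone is the *CP cone* when $K=\mathbb R_+$ and the *CPSD cone* when $K=\mathbb R$.

These are the definitions used in [5]. They give at once $M_d(\xi)\in\mathcal C_d^*(K^{n+1})$ for $\xi\in K^{n+1}$. We will not need the fact that these tensors generate the cone.

### 2.2 Tensor Representation of Polynomials

Let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$. For $T\in\mathcal S_{n+1,d}$, consider the entries in which each index $k\ge1$ occurs exactly $\alpha_k$ times. They share one value, and the coefficient of $x^\alpha$ in $\langle T,M_d(1,x)\rangle$ is that value times the number of such entries. Hence each $p\in\mathbb R_d[x]$ has a **unique** symmetric tensor $T_d(p)$ with

$$
p(x)=\langle T_d(p),M_d(1,x)\rangle\qquad\text{for all }x\in\mathbb R^n, \tag{1}
$$

and $T_d:\mathbb R_d[x]\to\mathcal S_{n+1,d}$ is a linear bijection.

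**Lemma 1.** *A polynomial $p\in\mathbb R_d[x]$ is nonnegative on $K^n$ if and only if $T_d(p)\in\mathcal C_d(K^{n+1})$.*

*Proof.* For $x_0\ne0$, (1) gives $\langle T_d(p),M_d(x_0,x)\rangle=x_0^d\,p(x/x_0)$. If $p\ge0$ on $K^n$, the left side is nonnegative on the dense subset of $K^{n+1}$ where $x_0\neq0$, and so on all of $K^{n+1}$ by continuity. For the converse, take $x_0=1$. ∎

## 3 Lagrangian and Tensor Relaxations of POPs

### 3.1 The relaxations

Let $p_0,\dots,p_m\in\mathbb R_d[x]$, and put $L_u=p_0+\sum_{i=1}^m u_ip_i$. The POP, its Lagrangian bound, its tensor relaxation and the conic dual of that relaxation have the values

$$
\begin{aligned}
\zeta&=\inf\{p_0(x):x\in K^n,\ p_i(x)\le0\ (1\le i\le m)\},\\
\zeta_L&=\sup_{u\in\mathbb R^m_+}\ \inf_{x\in K^n}L_u(x),\\
\zeta_P&=\inf\{\langle T_d(p_0),X\rangle:X\in\mathcal C_d^*(K^{n+1}),\ \langle T_d(1),X\rangle=1,\ \langle T_d(p_i),X\rangle\le0\ (1\le i\le m)\},\\
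\zeta_D&=\sup\{\mu:(\mu,u)\in\mathbb R\times\mathbb R^m_+,\ T_d(L_u-\mu)\in\mathcal C_d(K^{n+1})\}.
\end{aligned}
$$

Since $T_d$ is linear, the quantities of [5, Section 3] are the following three instances.

| $K$ | Constraint polynomials | $\zeta$ | $\zeta_L$ | $\zeta_P$ | $\zeta_D$ |
|---|---|---|---|---|---|
| $\mathbb R_+$ | $p_1,\dots,p_m$ | $z_+$ | $z_{semi}$ | $z_{CP}$ | $z_{CD}$ |
| $\mathbb R$ | $p_1,\dots,p_m,-x_1,\dots,-x_n$ | $z_+$ | $z_{LD,+}$ | $z_{SP,+}$ | $z_{SD,+}$ |
| $\mathbb R$ | $p_1,\dots,p_m$ | $z$ | $z_{LD}$ | $z_{SP}$ | $z_{SD}$ |

In the second row the multipliers are $(u,v)\in\mathbb R^m_+\times\mathbb R^n_+$, and the Lagrangian is $L_u(x)-v^Tx$.

### 3.2 Comparison of the bounds

**Theorem 1** (Kuang and Zuluaga [5, Theorems 2 and 3]). *We have $\zeta_L=\zeta_D\le\zeta_P\le\zeta$. Moreover,*

(a) $z_{LD,+}\le z_{semi}=z_{CD}\le z_{CP}\le z_+$;

(b) $z_{LD,+}=z_{SD,+}\le z_{SP,+}\le z_+$;

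(c) $z_{LD}=z_{SD}\le z_{SP}\le z$.

The conic formulas for $z_{semi}$, $z_{LD,+}$ and $z_{LD}$ stated in those theorems are the three instances of $\zeta_L=\zeta_D$.

*Proof.* By Lemma 1, a pair $(\mu,u)$ with $u\ge0$ is feasible for $\zeta_D$ exactly when $\mu\le\inf_{K^n}L_u$. Hence $\zeta_L=\zeta_D$. For such a pair and any $X$ feasible for $\zeta_P$,

$$
0\le\langle T_d(L_u-\mu),X\rangle\le\langle T_d(p_0),X\rangle-\mu,
$$

so $\zeta_D\le\zeta_P$. If $x$ is feasible for $\zeta$, then by (1) $M_d(1,x)$ is feasible for $\zeta_P$ with value $p_0(x)$, so $\zeta_P\le\zeta$.

The three rows of the table now give (a)–(c), except for $z_{LD,+}\le z_{semi}$. That inequality holds because $L_u(x)-v^Tx\le L_u(x)$ whenever $v,x\ge0$. ∎

The route in [5] uses a horizon-cone lemma from [9], a formula for the leading form of $p$ (valid when $\deg p=d$), and a separate computation for each row of the table. None of these is needed above, and a drop in the degree of $L_u$ requires no attention.

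## 4 Quadratic Reformulation and its Relaxations

### 4.1 Reformulation of a Quartic POP

Let $p_0,\dots,p_m\in\mathbb R_4[x]$ and $\beta_1,\dots,\beta_m\in\mathbb R$ be arbitrary, and consider

$$
\sup\{p_0(x):x\in K^n,\ p_i(x)\le\beta_i\ (1\le i\le m)\}. \tag{2}
$$

Theorem 4 of [5] concerns the special case in which $K=\mathbb R_+$, the coefficients of $p_0$ are nonnegative, and each constraint polynomial is a quartic form or has degree at most two.

Introduce a variable $y_{ab}$ for each product $x_ax_b$ with $1\le a\le b\le n$, and put

$$
\varphi(x)=\big(x,(x_ax_b)_{1\le a\le b\le n}\big)\in\mathbb R^N,\qquad N=n+\tbinom{n+1}{2}.
$$

Choose any $g_0,\dots,g_m\in\mathbb R_2[x,y]$ with $g_i\circ\varphi=p_i$. Then (2) amounts to maximizing $g_0$ over $(x,y)\in K^N$ subject to $g_i\le\beta_i$ and the linking equations $y_{ab}=x_ax_b$.

### 4.2 Tensor and matrix relaxations

The tensor relaxation of (2) is

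$$
\begin{aligned}
\sup\quad&\langle T_4(p_0),X\rangle\\
\text{s.t.}\quad&\langle T_4(p_i),X\rangle\le\beta_i,\quad 1\le i\le m,\\
&\langle T_4(1),X\rangle=1,\\
&X\in\mathcal C_4^*(K^{n+1}).
\end{aligned}\tag{3}
$$

The matrix relaxation of the reformulation is

$$
\begin{aligned}
\sup\quad&\langle T_2(g_0),Z\rangle\\
\text{s.t.}\quad&\langle T_2(g_i),Z\rangle\le\beta_i,\quad 1\le i\le m,\\
&\langle T_2(1),Z\rangle=1,\\
&\langle T_2(y_{ab}-x_ax_b),Z\rangle=0,\quad 1\le a\le b\le n,\\
&Z\in\mathcal C_2^*(K^{N+1}).
\end{aligned}\tag{4}
$$

In the special case above, (3) and (4) are problems (20) and (18) of [5], where the linking equations are written entrywise.

Label the coordinates of $(1,x,y)$, and thus the rows and columns of $Z$, by the pairs $ab$ with $0\le a\le b\le n$. The constant has label $00$, the variable $x_b$ has label $0b$, and $y_{ab}$ has label $ab$.

**Theorem 2.** *If $X$ is feasible for (3), then the matrix*

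$$
Z_{ab,ce}=X_{abce}
$$

*is feasible for (4) and has the same objective value. Thus (4) is a relaxation of (3).*

*Proof.* For $\xi\in\mathbb R^{n+1}$, let $w(\xi)=(\xi_a\xi_b)_{0\le a\le b\le n}$. The linear map $F:\mathcal S_{n+1,4}\to\mathcal S_{N+1,2}$, $X\mapsto Z$, sends $M_4(\xi)$ to $M_2(w(\xi))$. Its adjoint therefore satisfies

$$
\langle F^*A,M_4(\xi)\rangle=\langle A,M_2(w(\xi))\rangle. \tag{5}
$$

Let $A\in\mathcal C_2(K^{N+1})$. Since $w$ maps $K^{n+1}$ into $K^{N+1}$, (5) gives $F^*A\in\mathcal C_4(K^{n+1})$, and so $\langle A,Z\rangle=\langle F^*A,X\rangle\ge0$. Hence $Z\in\mathcal C_2^*(K^{N+1})$.

Now let $g\in\mathbb R_2[x,y]$, and take $A=T_2(g)$ and $\xi=(1,x)$ in (5). Since $w(1,x)=(1,\varphi(x))$, the right side is $g(\varphi(x))$. Uniqueness in (1) gives $F^*T_2(g)=T_4(g\circ\varphi)$, and so

$$
\langle T_2(g),Z\rangle=\langle T_4(g\circ\varphi),X\rangle. \tag{6}
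$$

For $g=g_i$, $1$ and $y_{ab}-x_ax_b$, the composition $g\circ\varphi$ is $p_i$, $1$ and $0$, respectively. Thus (6) gives all the linear constraints of (4) and the equality of the objective values. ∎

The case $K=\mathbb R_+$ contains [5, Theorem 4]. The case $K=\mathbb R$ compares the CPSD tensor relaxation with the positive semidefinite matrix relaxation.

**Remark 1.** The argument in [5] decomposes $X$ into rank-one terms and sends a term $M_4(0,v)$ to $M_2(0,v,(v_av_b))$. This breaks the linking equations and can change the objective value. An auxiliary program, an equivalence claim for it and a sign estimate are then brought in to compensate. The map $F$ sends the same term to $M_2(0,0,(v_av_b))$, which preserves both the equations and the objective value. Since $F$ is linear, no decomposition is needed either.

**Remark 2.** With Lemma 1, the construction extends to any degree. Let $\varphi$ be any polynomial map of degree at most $k$ with $\varphi(K^n)\subseteq K^N$, and let $X\in\mathcal C^*_{2k}(K^{n+1})$. Since $T_2$ is a linear bijection, the equations

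$$
\langle T_2(g),Z\rangle=\langle T_{2k}(g\circ\varphi),X\rangle\qquad(\deg g\le2)
$$

define a symmetric matrix $Z$. If $T_2(g)\in\mathcal C_2(K^{N+1})$, then $g\circ\varphi\ge0$ on $K^n$, and the right side is nonnegative by Lemma 1. Hence $Z\in\mathcal C^*_2(K^{N+1})$. As before, the tensor relaxation of order $2k$ is at least as tight as the matrix relaxation of any quadratic reformulation through $\varphi$.

## 5 Comparison of the Relaxations on Examples

Both examples have $n=1$ and $K=\mathbb R_+$, and satisfy the hypotheses of [5, Theorem 4]. Here we label the rows of $Z$ by $1,x,y$, so the linking equation reads $Z_{1y}=Z_{xx}$. Both include the constraint $x^4\le1$, reformulated as $y^2\le1$. A CP matrix is positive semidefinite, so every feasible $Z$ in (4) satisfies

$$
Z_{1x}^2\le Z_{xx}=Z_{1y}\le\sqrt{Z_{yy}}\le1. \tag{7}
$$

**Example 1** (The linking equations cannot be weakened). Proposition 7 of [5] asserts that, if (4) is feasible and $g_0$ has nonnegative coefficients, replacing $Z_{1y}=Z_{xx}$ by $Z_{1y}\le Z_{xx}$ gives an equivalent problem. Consider

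$$
\sup\{x^4+x:x^4\le1,\ x\ge0\},\qquad g_0=y^2+x.
$$

By (7), problem (4) has value $2$, attained at $M_2(1,1,1)$. After the replacement, $M_2(1,t,0)$ is feasible with objective value $t$ for every $t\ge0$, so the value becomes $+\infty$. The proposition is therefore false, although Theorem 2 shows that the theorem deduced from it is true.

**Example 2** (The tensor bound can be strictly tighter). Consider

$$
\sup\{x^2:x^4\le1,\ 8x-1\le0,\ x\ge0\},\qquad g_0=y.
$$

By (7), problem (4) has value $1$, attained at $M_2(1,0,1)+M_2(0,1,0)$. On the other hand,

$$
x^4-12x^2+16x=x(x-2)^2(x+4)\ge0\qquad\text{for }x\ge0.
$$

By Lemma 1, every $X$ feasible for (3) satisfies

$$
12\langle T_4(x^2),X\rangle\le\langle T_4(x^4),X\rangle+16\langle T_4(x),X\rangle\le3.
$$

Thus (3) has value $1/4$, attained at $\frac{15}{16}M_4(1,0)+\frac1{16}M_4(1,2)$.

## 6 Conclusion

Both comparisons of Kuang and Zuluaga follow from the definition of the tensor cones as dual cones. The Lagrangian comparison rests on the fact that homogenization preserves nonnegativity. The matrix comparison rests on the fact that a feasible tensor, read as a matrix indexed by pairs, is already feasible for the matrix relaxation. The latter needs no assumption on signs or homogeneity and holds for every choice of the polynomials $g_i$. These results concern the exact cones, and tractable outer approximations of them must be compared separately.
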